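# Sharp floors for the denominator in three-term conjugate gradient methods close to the memoryless BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract** Li's three-term conjugate gradient methods are made globally convergent by keeping the denominator of the conjugate gradient parameter above $\tau\|d_{k-1}\|$. We replace this floor by $\varphi(\|d_{k-1}\|)$ and ask how small $\varphi$ can be. For objectives with a Lipschitz gradient and a bounded level set, and for floors satisfying a mild monotonicity condition, the Polak–Ribière–Polyak (PRP) member guarantees $\liminf\|g_k\|=0$ for all Wolfe steps if and only if $\int^\infty\varphi(r)r^{-3/2}dr=\infty$. For strong Wolfe steps with parameter $\sigma$, the floor $\sqrt r\exp(-b\sqrt{\log r})$ is sufficient when $b<\sqrt{2\log(1/\sigma)}$ and insufficient when $b$ exceeds this value. For the Hestenes–Stiefel and Liu–Storey members with Wolfe steps, every floor tending to infinity is sufficient. With no floor, or with the floor $\tau r^a$, $0\le a<1/2$, the PRP member can converge to a nonstationary point of a strictly convex quadratic in two variables, however small $\sigma$ is. This also applies to the descent PRP methods of Yu and Guan and of Yuan.

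**Keywords** Nonlinear conjugate gradient method · Memoryless BFGS method · Global convergence · Integral test · Counterexample

## 1 Introduction

This paper is concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. A nonlinear conjugate gradient (CG) method computes $x_{k+1}=x_k+\alpha_kd_k$, starting from $d_0=-g_0$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength is usually required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{1.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.3}$$

with $0<\delta\le\sigma<1$. The strong Wolfe conditions replace (1.3) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. The Armijo line search takes the largest of $\bar\alpha,\bar\alpha\nu,\bar\alpha\nu^2,\dots$ satisfying (1.2), where $\bar\alpha>0$ and $\nu\in(0,1)$ are fixed.

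The Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and Liu–Storey (LS) methods coincide under exact line searches. On nonconvex functions they can fail, as the examples of Powell [13], Dai [2] and Diao [6] show. With inexact steps, the PRP method may also produce an ascent direction on a strongly convex function; see [9]. Many modifications therefore enforce the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$ used by Gilbert and Nocedal [7].

Hager and Zhang [8] obtained this condition by correcting the HS parameter. The corresponding correction of the PRP parameter is the DPRP method of Yu and Guan [16],

$$\beta_k^{\rm DPRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}-\theta\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{\|g_{k-1}\|^4},\qquad\theta>\frac14. \tag{1.4}$$

Yuan [17] used its nonnegative part. The convergence proofs for these two methods assume that $\alpha_k$ is bounded away from zero. Later work removed this assumption by changing the formula [4] or the line search [11].

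Motivated by the memoryless BFGS method and by Dai and Kou [3], Li [10] proposed the family

$$d_k=-g_k+\beta_kd_{k-1}+t_k\frac{g_k^Td_{k-1}}{z_k}y_{k-1},\qquad
\beta_k=\frac{g_k^Ty_{k-1}}{z_k}-\theta\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{z_k^2}, \tag{1.5}$$

with $\theta=1$ and $0\le t_k\le\bar t<1$. Sufficient descent holds for every nonzero $z_k$. To obtain global convergence, Li took $z_k$ to be the larger of the classical denominator and the *floor* $\tau\|d_{k-1}\|$.

This floor has a price, since it implies

$$\|d_k+g_k\|\le\left(\frac{2\|y_{k-1}\|}{\tau}+\frac{\|y_{k-1}\|^2}{\tau^2}\right)\|g_k\|.$$

As the gradients tend to zero, the directions therefore approach those of steepest descent. It is natural to ask how much of the floor is needed. To our knowledge, this question has not been studied.

We replace $\tau\|d_{k-1}\|$ by $\varphi(\|d_{k-1}\|)$. Under the standard Assumption A below, and with global convergence meaning $\liminf\|g_k\|=0$, we prove the following.

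- For floors that are regular in the sense of Sect. 2, the PRP member is globally convergent under the Wolfe conditions if and only if
$$\int^\infty\frac{\varphi(r)}{r^{3/2}}\,dr=\infty. \tag{1.6}$$
Thus $\sqrt r/\log r$ is enough, while $\sqrt r/(\log r)^{1+\epsilon}$ is not. The floor may vanish on any bounded interval.
- Under the strong Wolfe conditions, the critical constant for the floors $\sqrt r\exp(-b\sqrt{\log r})$ is $b=\sqrt{2\log(1/\sigma)}$. We do not decide the case of equality.
- With Wolfe steps, the HS and LS members need only $\varphi(r)\to\infty$.
- For $\delta\le1/2$, the exponent $1/2$ for the PRP member is already forced by strictly convex quadratics in $\mathbb R^2$ with strong Wolfe steps, even if negative parameters are truncated. In particular, the stepsize assumption of [16,17] cannot simply be dropped.

The proof that (1.6) is sufficient uses more than the Zoutendijk condition [18]. We show that in a failing run the search lines converge to a single line. The iterates are then nearly critical points of a function of one variable. A Sard-type estimate, related to those of Yomdin [15] and Bates and Norton [1], makes the *square roots* of the relevant decreases summable.

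The next section states the algorithm. Sections 3 and 4 contain the convergence theorems, and Sect. 5 shows that the conditions for the PRP member are sharp. The last section treats quadratic functions.

## 2 The algorithm

Fix $\bar t\in[0,1)$ and $\theta>(1+\bar t)^2/4$. The numbers $t_k\in[0,\bar t]$ may be chosen by any rule based on the data available at iteration $k$. All our results, including the counterexamples, hold for every such rule.

A floor is a function $\varphi:(0,\infty)\to[0,\infty)$. We call it *regular* if each of $r^{-1/2}\varphi(r)$ and $r^{-3/8}\varphi(r)$ is monotone for large $r$. The zero function is regular, as is any floor equal to $\tau r^a(\log r)^b$ for large $r$.

**Algorithm 2.1** (The TPRP method with floor $\varphi$)

*Step 0.* Choose $x_0$, and put $d_0=-g_0$, $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Find $\alpha_k$ by a line search and put $x_{k+1}=x_k+\alpha_kd_k$.

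*Step 3.* Form $d_{k+1}$ from (1.5) with $z_{k+1}=\max\{\varphi(\|d_k\|),\|g_k\|^2\}$.

*Step 4.* Increase $k$ by one and return to Step 1.

Replacing $\|g_k\|^2$ in Step 3 by $d_k^Ty_k$ or $-g_k^Td_k$ gives the THS or the TLS method. The truncated versions, such as TPRP+, restart with $d_k=-g_k$ whenever $\beta_k\le0$. The methods of [10] correspond to $\theta=1$ and $\varphi(r)=\tau r$. For $\bar t=0$ and $\varphi=0$, TPRP and TPRP+ are the methods of [16] and [17].

We consider only runs that do not stop, and use the notation

$$D_k=\|d_k\|,\quad e_k=\frac{d_k}{D_k},\quad p_k=-g_k^Td_k,\quad u_k=-g_k^Te_k,\quad w_k=g_{k+1}^Te_k,$$

$$E_k=\frac{D_k^2}{p_k}=\frac{D_k}{u_k},\qquad \omega_k=\frac{\|y_k\|D_k}{z_{k+1}},\qquad \eta_k=\min_\pm\|e_k\pm e_{k-1}\|.$$

Thus $-u_k$ and $w_k$ are the slopes at the two ends of step $k$, and $\eta_k$ measures the turn of the search line. We also put $\ell_k=\|x_{k+1}-x_k\|$ and $\Delta_k=f_k-f_{k+1}$. The letters $c$ and $C$ denote positive constants, independent of $k$, which may change from line to line.

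Let $\hat y_k$ be a unit vector with $y_k=\|y_k\|\hat y_k$. Then (1.5) reads

$$d_{k+1}=-g_{k+1}+t_{k+1}w_k\omega_k\hat y_k+\omega_k\left(g_{k+1}^T\hat y_k-\theta w_k\omega_k\right)e_k. \tag{2.1}$$

**Lemma 1** *For any positive $z_k$ we have $p_k\ge c\|g_k\|^2$. If there is no restart at iteration $k+1$, then*

$$p_{k+1}\le C\left(\|g_{k+1}\|^2+w_k^2\omega_k^2\right),\qquad E_{k+1}\le C(1+\omega_k^2),\qquad \eta_{k+1}\le CE_{k+1}^{-1/2}. \tag{2.2}$$

*Proof* By (2.1),

$$p_{k+1}=\|g_{k+1}\|^2-(1+t_{k+1})w_k\omega_k\,g_{k+1}^T\hat y_k+\theta w_k^2\omega_k^2.$$

Since $4\theta>(1+\bar t)^2$, this lies between two positive multiples of $\|g_{k+1}\|^2+w_k^2\omega_k^2$. This proves the first two assertions, the case $d_k=-g_k$ being trivial.

It follows that the first two terms of (2.1) have norm at most $C\sqrt{p_{k+1}}$, and the last has norm at most $C\omega_k\sqrt{p_{k+1}}$. This bounds $E_{k+1}$. Only the first two terms have components orthogonal to $e_k$, so $\eta_{k+1}\le C\sqrt{p_{k+1}}/D_{k+1}$. □

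**Assumption A** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on a neighborhood of $\Omega$.

Under this assumption, $\|x\|\le B$ and $\|g(x)\|\le\Gamma$ on $\Omega$ for some $B$ and $\Gamma$. The neighborhood contains all points within some distance $r_0>0$ of $\Omega$. Treating the cases $\|x'-x\|\le r_0$ and $\|x'-x\|>r_0$ separately gives

$$|f(x')-f(x)-g(x)^T(x'-x)|\le C\|x'-x\|^2,\qquad x,x'\in\Omega. \tag{2.3}$$

## 3 Convergence analysis with Wolfe or Armijo line search

Except in Theorem 2, the results of this section and the next hold for (1.5) with arbitrary positive $z_k$ subject to the stated lower bounds. Restarts are allowed throughout.

**Lemma 2** *Suppose that Assumption A holds and that the Wolfe or the Armijo line search is used. Then*

$$\Delta_k\ge\delta u_k\ell_k\ge cu_k^2,\qquad\sum_k\Delta_k<\infty. \tag{3.1}$$

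*If $\inf_k\|g_k\|>0$, then $D_k\to\infty$, $E_k\to\infty$, and only finitely many restarts occur. If moreover $z_{k+1}\ge\sqrt{D_k}\,\chi(D_k)$ for large $k$, where $\chi$ is positive and nonincreasing for large arguments, then*

$$E_{k+1}\le C\,\frac{u_k\ell_kE_k}{\chi(E_k)^2}\quad\text{for large }k. \tag{3.2}$$

*Proof* For (3.1) it suffices to show that $\ell_k\ge cu_k$. Condition (1.3) gives $L\ell_k\ge(1-\sigma)u_k$. In the Armijo search, $\alpha_k=\bar\alpha$ implies $\ell_k=\bar\alpha D_k\ge c\|g_k\|\ge cu_k$. Otherwise the length $\ell_k/\nu$ was rejected, so it is at least $\min\{r_0,2(1-\delta)u_k/L\}\ge cu_k$.

Now let $\inf\|g_k\|>0$. Then $p_k\ge c$ and $u_k\to0$. Hence $D_k=p_k/u_k\to\infty$, and $E_k\ge D_k$ for large $k$. A restart gives $E_k=1$, so restarts eventually cease. By (2.2), $E_{k+1}\le C\omega_k^2$ for large $k$. Finally,

$$\omega_k^2\le\frac{L^2\ell_k^2D_k}{\chi(D_k)^2}\le\frac{2BL^2\ell_ku_kE_k}{\chi(E_k)^2}.\qquad\square$$

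The gaps between the critical values of a $C^2$ function on a compact interval have summable square roots [1]. The next lemma is a version of this fact for iterates near a line.

**Lemma 3** *Suppose that Assumption A and (3.1) hold, and that $\sum\eta_k<\infty$. Put $\varepsilon_k=\sum_{j>k}\eta_j$. If $\varepsilon_k=o(\Delta_k)$ along an infinite index set $K$, then*

$$\sum_{k\in K}\sqrt{\Delta_k}<\infty.$$

*Proof* There is a unit vector $e$ with $\min_\pm\|e_k\pm e\|\le\varepsilon_k$ for all $k$. Let $P_k=I-e_ke_k^T$ and $P=I-ee^T$. Since $P_kx_{k+1}=P_kx_k$,

$$\|P_{k+1}x_{k+1}-P_kx_k\|\le2B\eta_{k+1},\qquad\|Px_k-P_kx_k\|\le2B\varepsilon_k.$$

Therefore $\|P(x_k-x_j)\|\le6B\varepsilon_j$ for $j<k$.

Put $\xi_k=e^Tx_k$. From (2.3) and $|g_j^Te|\le u_j+\Gamma\varepsilon_j$ we get

$$f_j-f_k\le u_j|\xi_k-\xi_j|+C|\xi_k-\xi_j|^2+C\varepsilon_j,\qquad j<k.$$

Here $u_j\le C\sqrt{\Delta_j}\le C\sqrt{f_j-f_k}$. After deleting finitely many elements of $K$, the last term is at most $\Delta_j/2\le(f_j-f_k)/2$ for $j\in K$. Solving the quadratic inequality gives a constant $C_1$ such that

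$$\sqrt{f_j-f_k}\le C_1|\xi_k-\xi_j|,\qquad j,k\in K,\ j<k. \tag{3.3}$$

Take $j_1<\dots<j_N$ in $K$. Sort these indices by the value of $\xi$ and join neighbors, obtaining a path through all of them. Give the edge $\{j,k\}$ the weight $\sqrt{|f_j-f_k|}$. By (3.3), the total weight is at most $2BC_1$.

For $s>0$, let $n(s)$ be the number of $i<N$ with $\sqrt{f_{j_i}-f_{j_{i+1}}}>s$. These gaps split the indices into $n(s)+1$ groups. As the path is connected, at least $n(s)$ of its edges join different groups, and each such edge has weight greater than $s$. Integrating over $s$ yields

$$\sum_{i<N}\sqrt{\Delta_{j_i}}\le\sum_{i<N}\sqrt{f_{j_i}-f_{j_{i+1}}}=\int_0^\infty n(s)\,ds\le2BC_1.$$

The bound does not depend on the chosen indices. □

**Theorem 1** *Suppose that Assumption A holds and that the Wolfe or the Armijo line search is used. If $z_k\ge\varphi(\|d_{k-1}\|)$, where $\varphi$ is regular and satisfies (1.6), then*

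$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.4}$$

*Proof* Let $\chi(r)=\varphi(r)/\sqrt r$. If $\chi$ is eventually nondecreasing, we replace it by a positive constant that is eventually below it. By (1.6), $r^{-3/8}\varphi(r)$ cannot be eventually nonincreasing, so it is eventually bounded away from zero. We may thus assume that, for large $r$,

$$\chi\text{ is nonincreasing},\qquad\chi(r)\ge cr^{-1/8},\qquad\int^\infty\chi(r)\frac{dr}r=\infty. \tag{3.5}$$

Suppose that (3.4) fails. Lemma 2 gives, for large $k$,

$$\Delta_k\ge c\,\chi(E_k)^2\frac{E_{k+1}}{E_k}\ge c\,E_k^{-1/4}\frac{E_{k+1}}{E_k}. \tag{3.6}$$

If $E_{k+1}\ge E_k/16$, then $E_k^{-1/4}\le C\Delta_k$. Otherwise $E_k^{-1/4}\le\frac12E_{k+1}^{-1/4}$. In both cases

$$E_k^{-1/4}\le C\Delta_k+\tfrac12E_{k+1}^{-1/4}.$$

Summing and using $E_k\to\infty$, we find $\sum E_k^{-1/4}<\infty$. In particular, $\sum\eta_k<\infty$ by (2.2).

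Let $K=\{k_1<k_2<\cdots\}$ consist of the large indices $k$ such that $E_j>E_k$ for all $j>k$. This set is infinite because $E_k\to\infty$. For $k\in K$, (3.6) gives $\Delta_k\ge cE_k^{-1/4}$, whereas

$$\varepsilon_k\le C\sum_{j>k}E_j^{-1/2}\le CE_k^{-1/4}\sum_{j>k}E_j^{-1/4}=o(E_k^{-1/4}).$$

By Lemma 3, $\sum_i\sqrt{\Delta_{k_i}}<\infty$.

The index $k_{i+1}$ is the last minimizer of $E_j$ over $j>k_i$, so $E_{k_i}<E_{k_{i+1}}\le E_{k_i+1}$. Using $\log x\le\sqrt x$ and (3.6), we obtain

$$\int_{E_{k_i}}^{E_{k_{i+1}}}\chi(r)\frac{dr}r\le\chi(E_{k_i})\sqrt{\frac{E_{k_i+1}}{E_{k_i}}}\le C\sqrt{\Delta_{k_i}}.$$

Summing over $i$ contradicts (3.5). □

The other two members of the family need much less.

**Theorem 2** *Suppose that Assumption A holds and that $\varphi(r)\to\infty$ as $r\to\infty$. Then the THS and TLS methods with the Wolfe line search satisfy (3.4).*

*Proof* In both methods $z_{k+1}\ge(1-\sigma)p_k$, so

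$$\omega_k^2=\frac{\|y_k\|^2p_kE_k}{z_{k+1}^2}\le\frac{4\Gamma^2E_k}{(1-\sigma)z_{k+1}}.$$

If (3.4) fails, then $z_{k+1}\ge\varphi(D_k)\to\infty$, and (2.2) gives $E_{k+1}\le C+o(E_k)$. Hence $E_k$ is bounded, contrary to Lemma 2. □

Bounded floors remain subject to the cycling examples of [2,13]. In those examples the steps are exact and the gradients stay away from zero, so a bounded floor is inactive once $f$ is multiplied by a large constant.

*Remark 1* The conclusion $\lim\|g_k\|=0$ of [10, Theorem 1] remains true for the smaller floor $\tau\min\{r,\sqrt r\}$, under Assumption A and with either line search. Indeed, this floor gives $\omega_k^2\le C(1+\Delta_kE_k)$ for all $k$. Hence $E_k$ is bounded, and $\|g_k\|^2\le Cp_k=Cu_k^2E_k\le C\Delta_k$.

*Remark 2* Theorem 1 also gives (3.4) for the scale-invariant choice

$$z_k=\max\left\{\|g_{k-1}\|^2,\ \tau\|g_{k-1}\|^{3/2}\|d_{k-1}\|^{1/2}\right\},$$

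because a failing run would satisfy $z_k\ge c\sqrt{D_{k-1}}$. On a smooth strongly convex function with condition number $\kappa$, the PRP method with exact steps satisfies $\|d_k\|^2\le\kappa\|g_k\|^2$ [5, Lemma 2.1]. With exact steps and $\kappa\le\tau^{-4}$, this floor is therefore never active. In particular, finite termination on such quadratics is retained.

## 4 Convergence analysis with strong Wolfe line search

We now consider floors which, for large $r$, have the form

$$\varphi(r)=\tau\sqrt r\,\exp\left(-b\sqrt{\log r}\right),\qquad\tau,b>0. \tag{4.1}$$

None of them satisfies (1.6).

**Theorem 3** *Suppose that Assumption A holds and that the strong Wolfe line search is used. If $z_k\ge\varphi(\|d_{k-1}\|)$ with $\varphi$ as in (4.1) and $b^2<2\log(1/\sigma)$, then (3.4) holds.*

*Proof* Suppose that (3.4) fails. We first show that $p_k\to\infty$. Since $|w_k|\le\sigma u_k$, (2.2) gives a constant $C_0$ with

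$$p_{k+1}\le C_0\left(1+\frac{p_k^2}{\varphi(D_k)^2}\right)\quad\text{for large }k.$$

Fix $M\ge2C_0$. For all large $k$ we have $\varphi(D_k)\ge M$. If $p_k\le M$ for one such $k$, then the same holds for all later $k$. In that case

$$D_{k+1}^2=p_{k+1}E_{k+1}\le CM\left(1+\frac{4\Gamma^2D_k^2}{\varphi(D_k)^2}\right)=O(1)+o(D_k^2),$$

which contradicts $D_k\to\infty$. As $M$ can be arbitrarily large, $p_k\to\infty$.

By (2.2) and the identity $E_k^{-1/2}=u_k/\sqrt{p_k}$,

$$u_{k+1}\le|w_k|+\Gamma\eta_{k+1}\le\sigma u_k+\frac{Cu_{k+1}}{\sqrt{p_{k+1}}}.$$

Hence $\limsup u_{k+1}/u_k\le\sigma$. Choose $c_0$ with $b^2/2<c_0<\log(1/\sigma)$, so that $u_k=o(\exp(-c_0k))$. With $X_k=\sqrt{\log E_k}$, inequality (3.2) gives

$$X_{k+1}^2\le X_k^2+2bX_k-c_0k\quad\text{for large }k.$$

In particular $X_{k+1}\le X_k+b$, so $\lambda=\limsup X_k/k$ is finite. For any $\lambda'>\lambda$, we eventually have $X_{k+1}^2-X_k^2\le(2b\lambda'-c_0)k$. Summation gives $\lambda^2\le b\lambda'-c_0/2$. Letting $\lambda'\downarrow\lambda$, we get

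$$c_0/2\le b\lambda-\lambda^2\le b^2/4,$$

a contradiction. □

## 5 Sharpness of the conditions

We prescribe the iterates, values and gradients, and then interpolate them. Mascarenhas [12] used Whitney's extension theorem in this way for the BFGS method. We need the following form of that theorem.

**Lemma 4** *Let $\{x_k\}$ be bounded, and let $f_k\in\mathbb R$ and $g_k\in\mathbb R^n$ satisfy*

$$\|g_k-g_j\|\le C\|x_k-x_j\|,\qquad|f_k-f_j-g_j^T(x_k-x_j)|\le C\|x_k-x_j\|^2 \tag{5.1}$$

*for all $j,k$. Then some function with a globally Lipschitz gradient and bounded level sets has value $f_k$ and gradient $g_k$ at each $x_k$.*

Indeed, the data extend by continuity to the closure of $\{x_k\}$. Then [14, Chap. VI, Theorem 4] gives a bounded interpolant with a Lipschitz gradient, to which we add $\max\{0,\|x\|-R\}^2$ with $R>\sup\|x_k\|$.

**Lemma 5** *Suppose that, for large $r$, the function $\chi$ is nonincreasing, $r^{-1/2}\le\chi(r)\le1$, and $\varphi(r)\le\sqrt r\,\chi(r)$. Let $a_k$ and $R_k$ be positive numbers, defined for large $k$, such that $a_k$ is nonincreasing and*

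$$\sum_k\sqrt{a_k}<\infty,\qquad R_k\ge\frac{4^k}{a_{k+1}^4},\qquad\frac{R_{k+1}}{R_k}\le\frac{\theta a_{k+1}}{32\,\chi(R_k)^2}. \tag{5.2}$$

*Then, for any $0<\delta\le\sigma<1$, there are a function on $\mathbb R^2$ satisfying Assumption A and a run of the TPRP method with Wolfe steps such that $\inf\|g_k\|>0$. If $\limsup a_{k+1}/a_k<\sigma$, the steps can be taken to satisfy the strong Wolfe conditions.*

*Proof* We fix a large integer $m$, with $\sum_{k\ge m}\sqrt{a_k}\le1/4$, and number the iterates starting from $m-2$. We then take a parameter $T$ which is large in terms of $m$. Function values are defined by $f_{m-2}=0$ and $f_{k+1}=f_k-\delta u_k\ell_k$, so (1.2) always holds.

*The first two steps.* Take $\ell_{m-2}=100$, $\ell_{m-1}=10$, and

$$g_{m-2}=(-1,0)^T,\qquad g_{m-1}=(0,T)^T,\qquad g_m=Ve_{m-1},$$

where $U=\max\{\varphi(1),1\}$ and $V=\sigma U/2$. Then $w_{m-2}=0$ and $d_{m-1}=(T^2/U,-T)^T$. As $T\to\infty$ we have $u_{m-1}\to U$, so both steps satisfy the strong Wolfe conditions for large $T$.

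Moreover, $z_m=T^2$ for large $T$, and $\omega_{m-1}\sim T/U$. By (2.1),

$$d_m=-\theta V\omega_{m-1}^2e_{m-1}+O(T).$$

Thus $D_m\to\infty$ and $u_m\to V$ as $T\to\infty$. Put $H=V/a_m$, which is at least $1$ for large $m$, and take $T$ so large that $D_m\ge HR_m$.

*The remaining steps.* Let $J$ be the rotation by $\pi/2$ and $\xi_k=e_m^T(x_k-x_m)$. For $k\ge m$, define the step and the next gradient by

$$\xi_{k+1}-\xi_k=(-1)^{k-m}+\sqrt{a_k},\qquad g_{k+1}=H(a_{k+1}e_k+Je_k). \tag{5.3}$$

We show by induction that these steps are positive and that

$$D_k\ge HR_k,\qquad g_k^TJe_k\le Ha_k. \tag{5.4}$$

Both inequalities hold for $k=m$. Assume them for $k$, and put $r=D_k/H$. Then $\|y_k\|\ge y_k^TJe_k\ge H/2$. Also $\|g_k\|^2\le2H^2$ and $\varphi(Hr)\le\sqrt{Hr}\,\chi(r)$, so $z_{k+1}\le2H^2\sqrt r\,\chi(r)$. Hence

$$\omega_k\ge\frac{\sqrt r}{4\chi(r)}\ge\frac{\sqrt{R_k}}{4\chi(R_k)}\ge\frac{2^k}{4a_{k+1}^2}.$$

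Since $w_k=Ha_{k+1}$, (2.1) gives

$$\|d_{k+1}+\theta Ha_{k+1}\omega_k^2e_k\|\le(1+2\omega_k)\|g_{k+1}\|\le5H\omega_k.$$

As $\theta>1/4$, the ratio of $5H\omega_k$ to $\theta Ha_{k+1}\omega_k^2$ is at most $80\cdot2^{-k}a_{k+1}\le1/2$. Together with (5.2), this yields

$$D_{k+1}\ge\tfrac12\theta Ha_{k+1}\omega_k^2\ge HR_{k+1},\qquad\|e_{k+1}+e_k\|\le160\cdot2^{-k}a_{k+1}. \tag{5.5}$$

In particular $e_k^Te_{k+1}\le0$, which gives the second inequality in (5.4) for $k+1$.

Put $\bar e_k=(-1)^{k-m}e_k$. Summing (5.5) shows that $\bar e_{k+1}^Te_m\ge3/4$ when $m$ is large. Hence (5.3) defines a positive step, of length at most $2$, at every iteration. This completes the induction.

*The line search conditions.* Since $w_k>0$, (1.3) holds. By (5.3) and (5.5), $u_k=Ha_k(1+O(2^{-k}))$ for $k>m$, with an absolute implied constant. Also $u_m\to Ha_m$ as $T\to\infty$. If $\limsup a_{k+1}/a_k<\sigma$, it follows that $w_k\le\sigma u_k$ for all $k\ge m$, provided $m$ and $T$ are large.

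*Interpolation.* By (5.5), $\bar e_k$ converges to a unit vector $e$, and $\|\bar e_k-e\|\le320\cdot2^{-k}a_{k+1}$. Consequently,

$$|(Je)^T(x_k-x_j)|\le1280\cdot2^{-j}a_j,\qquad m\le j<k. \tag{5.6}$$

Since $0\le\xi_k\le5/4$ and $e^Te_m\ge3/4$, we get $\|x_k-x_m\|\le3$ for $k\ge m$. The values $f_k$ are bounded because $\sum a_k<\infty$, and the gradients are bounded as well.

Each of $x_{m-2},x_{m-1},x_m$ has positive distance from the set of all other iterates. If $j,k\ge m$ have opposite parity, then $|\xi_k-\xi_j|\ge3/4$. For all these pairs, (5.1) follows from boundedness of the data.

It remains to consider $m<j<k$ of equal parity. In this case

$$\|x_k-x_j\|^2\ge\Big(\sum_{i=j}^{k-1}\sqrt{a_i}\Big)^2\ge\sum_{i=j}^{k-1}a_i\ge a_j.$$

Both $g_j$ and $g_k$ equal $(-1)^{j-1-m}HJe+O(a_j)$. By (5.6), the quantities $\|g_k-g_j\|$, $|g_j^T(x_k-x_j)|$ and $|g_k^T(x_k-x_j)|$ are all $O(a_j)$. Finally, $f_j-f_k=O(\sum_{i=j}^{k-1}a_i)$. Thus (5.1) holds for both orders of the pair.

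Lemma 4 now provides the function, and $\|g_k\|\ge H$ for $k>m$. □

**Theorem 4** *Let $0<\delta\le\sigma<1$. In each of the following cases, there are a function on $\mathbb R^2$ satisfying Assumption A and a run of the TPRP method with $\inf\|g_k\|>0$.*

(i) *The floor is regular and violates (1.6), and the steps are required to satisfy the Wolfe conditions.*

(ii) *The floor has the form (4.1) with $b^2>2\log(1/\sigma)$, and the steps are required to satisfy the strong Wolfe conditions.*

*Proof* (i) The function $\chi(r)=\max\{\varphi(r)/\sqrt r,\ r^{-1/16}\}$ is eventually nonincreasing and satisfies $\int^\infty\chi(r)\,dr/r<\infty$. Take

$$R_k=16^k,\qquad a_{k+1}=2048\,\chi(R_k)^2.$$

The first condition in (5.2) follows by comparison with the integral. The second follows from $a_{k+1}\ge R_k^{-1/8}$, and the third from $\theta>1/4$.

(ii) Take $\chi(r)=\varphi(r)/\sqrt r$, choose $c_0$ with $\log(1/\sigma)<c_0<b^2/2$, and put

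$$a_k=\exp(-c_0k),\qquad R_k=\exp(b^2k^2/4).$$

The first two conditions in (5.2) are clear. The two sides of the third are constant multiples of $\exp(b^2k/2)$ and $\exp((b^2-c_0)k)$, so it holds for large $k$. Also $a_{k+1}/a_k=\exp(-c_0)<\sigma$.

In both cases Lemma 5 applies. □

Theorems 1 and 4(i) together give the integral test.

**Corollary 1** *Let $\varphi$ be regular and $0<\delta\le\sigma<1$. The TPRP method satisfies (3.4) for all functions satisfying Assumption A and all Wolfe steps if and only if (1.6) holds.*

## 6 Nonconvergence for convex quadratic functions

The runs of Sect. 5 reverse direction at every iteration, so they use negative parameters $\beta_k$. Below the exponent $1/2$, failure occurs with positive parameters and a convex quadratic objective. We write $\alpha_k^*$ for the exact steplength.

**Theorem 5** *Suppose that $\varphi(r)\le\tau(1+r)^a$ for all $r>0$, where $\tau>0$ and $0\le a<1/2$. For every $\sigma\in(0,1)$, there are a strictly convex quadratic on $\mathbb R^2$, a starting point, and steplengths*

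$$\alpha_k=(1-\rho_k)\alpha_k^*,\qquad0<\rho_k<\sigma, \tag{6.1}$$

*such that the TPRP method has $\beta_k>0$ for all $k\ge1$ and converges to a nonstationary point. These steps satisfy the strong Wolfe conditions for every $\delta\le1/2$.*

*Proof* On a quadratic, (6.1) gives $g_{k+1}^Td_k=-\rho_kp_k$ and $\Delta_k=\frac12(1+\rho_k)\alpha_kp_k$. This proves the last assertion. With $\Pi_k=p_k/z_{k+1}$, the recurrence becomes

$$d_{k+1}=-g_{k+1}-t_{k+1}\rho_k\Pi_ky_k+\beta_{k+1}d_k,\qquad
\beta_{k+1}=\frac{g_{k+1}^Ty_k+\theta\rho_k\Pi_k\|y_k\|^2}{z_{k+1}}. \tag{6.2}$$

Let $S=\operatorname{diag}(\epsilon,1)$ with $\epsilon>0$ small, and let $f(x)=\frac12\|Sx\|^2$. Put

$$\tilde x_k=Sx_k,\qquad\tilde d_k=Sd_k,\qquad n_k=\frac{\tilde d_k}{\|\tilde d_k\|},\qquad\mu_k=-\tilde x_k^Tn_k=\frac{p_k}{\|\tilde d_k\|}.$$

Then $g_k=S\tilde x_k$ and $\tilde x_{k+1}=\tilde x_k+(1-\rho_k)\mu_kn_k$.

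Dividing all iterates by $H\ge1$ replaces the floor by $H^{-2}\varphi(Hr)\le\tau H^{a-2}(1+r)^a$. By choosing $H$ large in terms of $\epsilon$, we may therefore assume that $\varphi(r)\le\epsilon^3(1+r)^a$. This gives

$$\varphi(D_k)\le\epsilon^{5/2}(1+\|\tilde d_k\|)^a. \tag{6.3}$$

All estimates below are uniform in the numbers $t_k\in[0,\bar t]$, and all constants are independent of $\epsilon$.

*The first two steps.* Fix $\rho\in(0,1/4]$ with $2\rho A<\sigma$, where $A=1+\theta\rho$. We take $\rho_k=\rho$ for all $k\ne1$. For $\zeta>0$, define

$$h=\frac{(1-\rho)\zeta}{1+\zeta^2},\qquad Q=1+t_1\rho-\zeta hA,\qquad X_1=\frac{\zeta^2+\rho}{1+\zeta^2},\qquad X_2=X_1-\frac{h^2A}Q.$$

Note that $\theta>(1+\bar t)^2/4\ge\bar t$. We can thus fix $\zeta$ so small that, for every $t_1\in[0,\bar t]$,

$$Q\ge\tfrac12,\qquad\tfrac12\rho\le X_2\le2\rho,\qquad\theta Q-\bar t\ge\tfrac12(\theta-\bar t)>0. \tag{6.4}$$

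Start from $\tilde x_0=(1,\zeta\epsilon^2)^T$. Then $\tilde d_0=-\epsilon^2(1,\zeta)^T$, $z_1=\|g_0\|^2=\epsilon^2(1+\zeta^2\epsilon^2)$ and $\Pi_0=1$. The first step gives $\tilde x_1=(X_1,-h)^T+O(\epsilon)$. Both $g_1$ and $y_0$ equal $(0,-h)^T+O(\epsilon)$. By (6.2) and (6.3),

$$\epsilon^2\beta_1=h^2A+O(\epsilon),\qquad\tilde d_1=h(-hA,\,Q)^T+O(\epsilon),\qquad z_2=h^2+O(\epsilon).$$

Hence $\Pi_1=X_1A+Q+O(\epsilon)=1+t_1\rho+\rho A+O(\epsilon)$.

Choose $\alpha_1=1/Q+O(\epsilon)$ so that the second coordinate of $\tilde x_2$ is exactly zero. Its first coordinate is then $X_2+O(\epsilon)$, and

$$\rho_1\Pi_1=-\tilde x_2^T\tilde d_1/z_2=X_2A+O(\epsilon).$$

Thus $0<\rho_1<\sigma$ for small $\epsilon$. Now $g_2=O(\epsilon)$ and $y_1=(0,h)^T+O(\epsilon)$, so (6.2) gives

$$\beta_2=\theta X_2A+O(\epsilon),\qquad\tilde d_2=X_2Ah\,(-\theta hA,\ \theta Q-t_2)^T+O(\epsilon).$$

In particular $\beta_1,\beta_2>0$. Write $n_{k,2}$ for the second coordinate of $n_k$. By (6.4), there is $\gamma>0$ such that, for all small $\epsilon$,

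$$p_2\ge\gamma,\qquad\mu_2\ge\gamma,\qquad|n_{2,2}|\ge2\gamma,\qquad|\det(\tilde x_2,n_2)|\ge2\gamma. \tag{6.5}$$

On the other hand, $z_3=O(\epsilon^2)$ by (6.3). Therefore $\Pi_2\to\infty$ as $\epsilon\to0$.

*The remaining steps.* For $k\ge2$ we have $\|\tilde x_k\|\le\|\tilde x_2\|\le1$, so $\|g_k\|\le1$ and $\mu_k\le1$. Substituting $y_k=(1-\rho)\mu_kSn_k$ into (6.2) gives

$$\beta_{k+1}\tilde d_k=\left[M_k\mu_k\Pi_k^2+(1-\rho)\Pi_k\,g_{k+1}^TSn_k\right]n_k,\qquad M_k=\theta\rho(1-\rho)^2\|Sn_k\|^2. \tag{6.6}$$

If $\Pi_k\ge1$, it follows that

$$\|\tilde d_{k+1}-M_k\mu_k\Pi_k^2n_k\|\le3\Pi_k. \tag{6.7}$$

Put $Y_k=\mu_k^2\Pi_k^{1-2a}$. Suppose that

$$|n_{k,2}|\ge\gamma,\qquad Y_k\ge Y_*, \tag{6.8}$$

where $Y_*\ge1$ is a sufficiently large constant depending only on $\theta,\rho,\gamma$ and $a$. Then $\Pi_k\ge1$, $\mu_k^2\Pi_k\ge Y_k$ and $c\le M_k\le C$. From (6.6) and (6.7) we get

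$$\beta_{k+1}>0,\qquad c\mu_k\Pi_k^2\le\|\tilde d_{k+1}\|\le C\mu_k\Pi_k^2,\qquad\|n_{k+1}-n_k\|\le\frac C{\mu_k\Pi_k}\le\frac{C\mu_k}{Y_k}.$$

Since $-\tilde x_{k+1}^Tn_k=\rho\mu_k$, the last bound implies

$$\tfrac12\rho\mu_k\le\mu_{k+1}\le2\rho\mu_k. \tag{6.9}$$

Consequently $p_{k+1}\ge c\mu_k^2\Pi_k^2$, while $z_{k+2}\le C\Pi_k^{2a}$ by (6.3). Hence $\Pi_{k+1}\ge cY_k\Pi_k$, and

$$Y_{k+1}\ge\tfrac14\rho^2(cY_k)^{1-2a}Y_k\ge2Y_k.$$

As long as (6.8) holds, the sum of the turns $\|n_{k+1}-n_k\|$ is therefore at most $2C/Y_2$. Since $Y_2\to\infty$ as $\epsilon\to0$, we may fix $\epsilon$ so that $Y_2\ge Y_*$ and $2C/Y_2\le\gamma$. By (6.5) and induction, (6.8) holds for all $k\ge2$.

By (6.9), $\sum\mu_k<\infty$, so the iterates converge. Finally, $\det(\tilde x_{k+1},n_k)=\det(\tilde x_k,n_k)$, and so

$$\|\tilde x_k\|\ge|\det(\tilde x_k,n_k)|\ge2\gamma-\sum_{j\ge2}\|n_{j+1}-n_j\|\ge\gamma,\qquad k\ge2.$$

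The limit is therefore not the origin, which is the only stationary point. □

Since $\beta_k>0$ in this run, truncation has no effect on it. Combining Theorems 1 and 5 gives the following.

**Corollary 2** *Let $\varphi(r)=\tau r^a$ with $\tau>0$ and $a\ge0$, and let the Wolfe or the strong Wolfe line search be used with $\delta\le1/2$. The TPRP and TPRP+ methods guarantee (3.4) under Assumption A if and only if $a\ge1/2$. The same equivalence holds on the class of strictly convex quadratics in two variables.*

Taking $\varphi=0$ and $\bar t=0$ in Theorem 5 covers the earlier two-term methods.

**Corollary 3** *For every $\theta>1/4$ and all strong Wolfe parameters with $\delta\le1/2$, the DPRP method (1.4) and its nonnegative version can converge to a nonstationary point of a strictly convex quadratic in two variables.*

Our counterexamples choose among the steps that the line search conditions admit. They show what these conditions can guarantee, and make no claim about a particular line search code.
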